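# Output Strictly Local Functions Are Learnable from Two Examples per Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the theorem of Chandlee, Eyraud and Heinz (2015) that their algorithm OSLFIA identifies the $k$-Output Strictly Local functions, partial or total, in polynomial time and data. Given the whole target function, the algorithm is a plain graph search which computes one longest common prefix per transition. Two short examples fix each of these prefixes, so every sample containing those examples produces the same run. For fixed alphabets and $k$, the resulting time and data bounds are linear.

## 1 Introduction

A string-to-string function is $k$-Output Strictly Local ($k$-OSL) when the last $k-1$ symbols written determine how the rest of the input is translated. The main result of Chandlee, Eyraud and Heinz (2015), henceforth CEH, is that their OSL Function Inference Algorithm (OSLFIA) learns these functions from positive examples in polynomial time and data (their Theorem 4).

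CEH first define a special sample, the seed, from the length-lexicographically least strings reaching the states of the target. Two inductions then show that the paths of the hypothesis are paths of the target, and conversely. Each induction must establish that the learner stores the least string for each state, that it stores the right output for that string, and that it computes the next output correctly.

Here the sample is chosen last. We run the algorithm on the entire function, where every value it computes is correct by definition, and then keep enough examples to force that run. This removes the seed, the order on strings and both of those inductions. Initial, internal and final transitions are treated together, and no earlier result is assumed.

Section 2 discusses earlier work, and sections 3 and 4 give the definitions. Section 5 reproves the transducer characterization, which is needed to measure the size of a target. Section 6 proves the learning theorem. Section 7 gives a phonological example, and section 8 concludes.

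## 2 Background and related work

OSL functions originate with Chandlee (2014) and Chandlee et al. (2014). The definition used here, the transducer characterization, the algorithm and the learning theorem are all due to CEH. The construction in section 5 is theirs in different notation, and is a variant of the usual construction of an onward transducer from tails (Oncina et al., 1993; Mohri, 1997).

Jardine et al. (2014) also compute transition outputs from longest common prefixes in a sample. They obtain linear time and data when the transition graph is given in advance, which it is not for OSL functions. Burness and McMullin (2019) extend learnability to output tier-based functions, and Burness and McMullin (2021) report quadratic time and data when the tier is known. Hao and Bowers (2019) cite an unpublished manuscript by CEH on learning input-output local functions, which we have not seen.

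Building a sample that makes a learner repeat a run with an oracle is an established idea. Goldman and Mathias (1993) use it to obtain teaching sets from query learners, and Bohn and Löding (2021, Proposition 13) use it for automata. That two strings suffice to witness a longest common prefix is folklore. The contribution of this paper is the observation that OSLFIA is already an oracle algorithm whose answers have such witnesses, so that these two ideas yield its analysis.

## 3 Preliminaries

Fix finite alphabets $\Sigma$ and $\Delta$ and an integer $k\ge 1$. We write $\lambda$ for the empty string and $\mathtt{lcp}(Y)$ for the longest common prefix of a nonempty set $Y$ of strings. When $u$ is a prefix of $v$, the rest of $v$ is written $u^{-1}v$. The string $\mathtt{Suff}^{k-1}(u)$ consists of the last $k-1$ symbols of $u$, or all of $u$ if it is shorter. Clearly

$$\mathtt{Suff}^{k-1}(uv)=\mathtt{Suff}^{k-1}\big(\mathtt{Suff}^{k-1}(u)\,v\big).\tag{1}$$

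Functions $f:\Sigma^*\to\Delta^*$ may be partial. Inputs are delimited by two new symbols $\rtimes$ and $\ltimes$.

**Definition 1.** A *delimited subsequential transducer* $\mathcal T$ has a finite set of states $Q$, distinct states $q_0,q_f\in Q$, and a set $\delta$ of transitions. A transition $(q,a,u,r)$ goes from $q$ to $r$, reads $a\in\Sigma\cup\{\rtimes,\ltimes\}$ and writes $u\in\Delta^*$. The following are required.

1. No transition enters $q_0$ or leaves $q_f$.
2. A transition reads $\rtimes$ exactly when it leaves $q_0$, and every transition entering $q_f$ reads $\ltimes$.
3. For each $q$ and $a$, at most one transition leaves $q$ reading $a$.

We say $\mathcal T$ *computes* $f$ if $f(x)=y$ holds exactly when a path from $q_0$ to $q_f$ reads $\rtimes x\ltimes$ and writes $y$. The *size* of $\mathcal T$ is

$$|\mathcal T|=\mathtt{card}(Q)+\sum_{(q,a,u,r)\in\delta}(1+|u|).$$

The *path of* a string $w$ is the path from $q_0$ that reads $w$, if there is one.

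## 4 Output Strictly Local functions

Whenever $f(x\Sigma^*)$ is nonempty, put

$$f^p(x)=\mathtt{lcp}(f(x\Sigma^*)),\qquad \mathtt{tails}_f(x)=\{(z,v)\mid f(xz)=f^p(x)\,v\}.$$

**Definition 2.** A function $f$ is *$k$-OSL* if, for all $x,x'$ on which $f^p$ is defined,

$$\mathtt{Suff}^{k-1}(f^p(x))=\mathtt{Suff}^{k-1}(f^p(x'))\implies\mathtt{tails}_f(x)=\mathtt{tails}_f(x').$$

CEH also require that some subsequential transducer compute $f$. By Theorem 1 below, this is automatic.

**Definition 3.** A transducer computing $f$ is *onward* if the path of $\rtimes x$ writes $f^p(x)$ whenever $f^p(x)$ is defined. It is a *$k$-OSL transducer* if, in addition:

1. its states other than $q_0$ and $q_f$ are strings in $\Delta^{\le k-1}$;
2. a transition $(q_0,\rtimes,u,r)$ has $r=\mathtt{Suff}^{k-1}(u)$;
3. a transition $(q,a,u,r)$ with $a\in\Sigma$ has $r=\mathtt{Suff}^{k-1}(qu)$.

## 5 Automata characterization

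Given $f$, let $P$ consist of $\lambda$ and all prefixes of the strings $\rtimes x\ltimes$ with $f(x)$ defined. Each $w\in P$ is assigned an output $p(w)$ and a state $[w]$:

| $w$ | $p(w)$ | $[w]$ |
|---|---|---|
| $\lambda$ | $\lambda$ | $q_0$ |
| $\rtimes x$ | $f^p(x)$ | $\mathtt{Suff}^{k-1}(f^p(x))$ |
| $\rtimes x\ltimes$ | $f(x)$ | $q_f$ |

If $a$ is a symbol and $wa\in P$, then $p(w)$ is a prefix of $p(wa)$. We can therefore define the transition

$$e(w,a)=\big([w],\ a,\ p(w)^{-1}p(wa),\ [wa]\big).$$

Let $\mathcal T_f$ have these transitions, with $q_f$ and all the $[w]$ as its states.

**Lemma 1.** *If $f$ is $k$-OSL and $w\in P$, then the transitions of $\mathcal T_f$ leaving $[w]$ are exactly the $e(w,a)$ with $wa\in P$.*

*Proof.* We must show that $[w]$ and $a$ determine whether $wa\in P$, and if so determine $e(w,a)$. This is clear for $q_0$, which comes only from $w=\lambda$, and for $q_f$, where $wa$ is never in $P$.

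For $w=\rtimes x$, the state $[w]$ determines $\mathtt{tails}_f(x)$. Together with $a$, it therefore determines

$$Y=\{v\mid (z,v)\in\mathtt{tails}_f(x)\text{ and }z\ltimes\text{ begins with }a\}.$$

Now $wa\in P$ exactly when $Y\neq\emptyset$, and then $p(wa)=p(w)\,\mathtt{lcp}(Y)$. So $e(w,a)$ writes $\mathtt{lcp}(Y)$. It enters $q_f$ if $a=\ltimes$, and otherwise it enters $\mathtt{Suff}^{k-1}([w]\,\mathtt{lcp}(Y))$, by (1). □

**Theorem 1.** *A function $f$ is $k$-OSL if and only if some $k$-OSL transducer computes it. In that case $\mathcal T_f$ is such a transducer, and its states and transitions belong to every other one.*

*Proof.* Let $f$ be $k$-OSL. By Lemma 1, $\mathcal T_f$ is deterministic. Applying that lemma symbol by symbol shows that $w$ has a path exactly when $w\in P$, and that this path writes $p(w)$ and ends in $[w]$. Hence $\mathcal T_f$ computes $f$ and is onward. Its states are named as Definition 3 requires, by (1).

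Conversely, let $\mathcal T$ be a $k$-OSL transducer computing $f$. Every $w\in P$ has a path in $\mathcal T$, and this path again writes $p(w)$ and ends in $[w]$. For $w=\rtimes x$ this follows from onwardness and (1), and for $w=\rtimes x\ltimes$ it holds because $\mathcal T$ computes $f$. So $\mathcal T$ contains every $[w]$ and every $e(w,a)$. Moreover, $(z,v)\in\mathtt{tails}_f(x)$ exactly when a path from $[\rtimes x]$ to $q_f$ reads $z\ltimes$ and writes $v$. Thus $[\rtimes x]$ determines $\mathtt{tails}_f(x)$, and $f$ is $k$-OSL. □

## 6 Learning OSL functions

### 6.1 Learning criterion

The *examples* of $f$ are the elements of

$$G=\{(\rtimes x\ltimes,\ f(x))\mid f(x)\text{ is defined}\}.$$

An example $(z,y)$ has size $|z|+|y|$. A *sample* is a finite set $S\subseteq G$, and $|S|$ is the total size of its examples. The criterion is the one CEH take from Gold (1967) and de la Higuera (1997). As in their paper, $\Sigma$, $\Delta$ and $k$ are constants.

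**Definition 4.** A sample $C$ of $f$ is *characteristic* for an algorithm if the algorithm returns a $k$-OSL transducer computing $f$ on every sample of $f$ that contains $C$. The algorithm *identifies the $k$-OSL functions in polynomial time and data* if

1. its running time on every sample $S$ is polynomial in $|S|$, and
2. for every $k$-OSL transducer $\mathcal T$, the function it computes has a characteristic sample of size polynomial in $|\mathcal T|$.

### 6.2 Learning algorithm

For $S\subseteq G$ and a nonempty string $w$, let

$$\ell_S(w)=\mathtt{lcp}\{y\mid (z,y)\in S\text{ and }z\text{ begins with }w\}.$$

This is undefined if no input in $S$ begins with $w$. OSLFIA consults its sample only by asking for values of $\ell_S$.

```
Algorithm 1: OSLFIA

Q ← {q0, qf};  δ ← ∅;  R ← the queue containing (q0, λ, λ)
while R is not empty:
    remove the first entry (q, s, u) from R
    for a = ⋊, then each letter of Σ in order, then ⋉:
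        if v = ℓ_S(sa) is defined:
            r ← qf if a = ⋉, and Suff^{k-1}(v) otherwise
            add (q, a, u⁻¹v, r) to δ
            if r ∉ Q: add r to Q and append (r, sa, v) to R
return the transducer with states Q and transitions δ
```

The string $u^{-1}v$ always exists. In the first entry $u=\lambda$, and in later entries $u=\ell_S(s)$, which is a prefix of $\ell_S(sa)$.

This is CEH's algorithm written as one loop. Our $s$ and $u$ are their $\mathtt{smallest}(q)$ and $\mathtt{out}(q)$, the first pass is their initialization, and the case $a=\ltimes$ is their step for final transitions.[^1]

[^1]: Two misprints in their pseudocode are corrected. Their test for a final transition omits $\ltimes$. They also print the new state as $\mathtt{Suff}^{k-1}(qv)$, whereas the proof of their Lemma 7 uses $\mathtt{Suff}^{k-1}(q\,(u^{-1}v))=\mathtt{Suff}^{k-1}(v)$. The second correction is necessary. Take $k=3$ and the function on $\{a,b\}^*$ that erases everything except the first two $b$'s. On any sample containing all inputs of length at most 3, the printed rule first reaches state $bb$ by $\rtimes ba$, gives it a loop reading and writing $b$, and so maps $bbb$ to $bbb$.

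### 6.3 Theoretical results

Throughout, $f$ is $k$-OSL and $K=\mathtt{card}(\Delta^{\le k-1})$.

**Lemma 2.** *On any sample $S$, OSLFIA runs in time $O(|S|+1)$.*

*Proof.* No state is queued twice and $q_f$ is never queued, so the inner loop is executed at most $(K+1)(\mathtt{card}(\Sigma)+2)$ times. One pass through $S$ evaluates $\ell_S(sa)$: compare $sa$ with each input, and on a match compare the common prefix found so far with the output. This takes linear time. So do the other operations, which handle strings of length at most $|S|+1$. □

Since the algorithm only asks for values of $\ell_S$, its run on the possibly infinite set $G$ is well defined. Let $W$ be the set of strings $sa$ for which that run receives a defined value.

**Lemma 3.** *The run on $G$ returns $\mathcal T_f$. The set $W$ has one element for each transition of $\mathcal T_f$, and the path in $\mathcal T_f$ of each element repeats no transition.*

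*Proof.* For nonempty $w$, the value $\ell_G(w)$ is defined exactly when $w\in P$, and then it equals $p(w)$. So every queue entry has the form $([s],s,p(s))$, and processing it adds the transitions $e(s,a)$ with $sa\in P$. By Lemma 1, these are all the transitions leaving $[s]$.

The run is therefore a breadth-first search of $\mathcal T_f$. Every transition is reachable from $q_0$, so the search finds each exactly once. The path of a queued string $s$ lies in the search tree, so the transitions on the path of $sa$ leave distinct states. □

**Lemma 4.** *For each $w\in W$ there are two examples, possibly equal and each of size at most $3|\mathcal T_f|$, whose inputs begin with $w$ and whose outputs have longest common prefix $p(w)$.*

*Proof.* The outputs of all examples whose inputs begin with $w$ have longest common prefix $p(w)$. So either one of them equals $p(w)$, or two of them continue $p(w)$ with different letters. Take that one example twice, or those two. It remains to shorten each example while keeping the input prefix $w$ and the letter, or absence of a letter, that follows $p(w)$ in the output.

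The path of the example in $\mathcal T_f$ begins with the path of $w$, which writes $p(w)$. In the remainder, mark the first transition with nonempty output, if there is one. The unmarked part of the remainder forms at most two stretches. Delete cycles from each stretch until none is left.

The result is still a path from $q_0$ to $q_f$, so it gives an example. Its first stretch still writes nothing, so the letter after $p(w)$, or its absence, is unchanged.

The new path has at most three pieces: the path of $w$, the first stretch together with the marked transition, and the second stretch. No piece repeats a transition, by Lemma 3 for the first piece and by construction for the others. Each transition is thus used at most three times, and the example has size at most $3|\mathcal T_f|$. □

**Theorem 2.** *OSLFIA identifies the $k$-OSL functions in polynomial time and data. Specifically, it runs in linear time, and a function computed by a $k$-OSL transducer $\mathcal T$ with $t$ transitions has a characteristic sample with at most $2t$ examples and size at most $6t|\mathcal T|$.*

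*Proof.* Lemma 2 gives the time bound. Let $C$ consist of the examples given by Lemma 4 for all $w\in W$. By Theorem 1 and Lemma 3, $\mathtt{card}(W)\le t$ and $|\mathcal T_f|\le|\mathcal T|$, so $C$ meets both bounds.

Let $S$ be a sample with $C\subseteq S\subseteq G$, and consider a string $w$ asked about in the run on $G$. If $\ell_G(w)$ is undefined, so is $\ell_S(w)$. Otherwise $w\in W$. All outputs contributing to $\ell_S(w)$ then begin with $p(w)$, and the two chosen for $w$ share nothing longer, so $\ell_S(w)=p(w)=\ell_G(w)$.

Every question in the run on $G$ thus has the same answer on $S$. The algorithm is deterministic, so the two runs coincide. By Lemma 3 they return $\mathcal T_f$, which by Theorem 1 is a $k$-OSL transducer computing $f$. □

CEH state quadratic bounds for time and data. Since $t\le|\mathcal T|$, the sample above has size at most $6|\mathcal T|^2$ whatever the alphabets and $k$. When these are fixed, $t\le 1+K(\mathtt{card}(\Sigma)+1)$ is bounded, and the size is linear in $|\mathcal T|$.

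**Remark.** Like CEH, we claim that the hypothesis is onward only when the sample is sufficient. If every hypothesis is required to be a $k$-OSL transducer, a final test can be added, with the transducer that has no transitions returned on failure. The test has two conditions:

- Every state reaches $q_f$.
- From each state other than $q_0$ and $q_f$, the (possibly empty) paths writing $\lambda$ lead either to $q_f$ or to two transitions whose outputs begin with different letters.

A hypothesis that passes is onward, and its states are correctly named by (1). The transducer $\mathcal T_f$ passes unless $f$ is empty, in which case it is the fallback. The test searches a graph of bounded size, so Theorem 2 is unaffected.

## 7 Phonology

CEH's motivating example is nasal spreading in Johore Malay. Over $\Sigma=\{\mathrm C,\mathrm N,\mathrm V\}$, the function copies its input, except that V becomes Ṽ when the preceding output symbol is N or Ṽ. It is 2-OSL.

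The run on $G$ reaches the states $\lambda$, C, N, V and Ṽ by the inputs $\lambda$, C, N, V and NV. Here $f^p=f$, so the single example with input $x$ fixes the answers for both $\rtimes x$ and $\rtimes x\ltimes$. The proof of Theorem 2 therefore gives a characteristic sample of sixteen examples: the thirteen inputs of length at most two, together with NVC, NVN and NVV.

## 8 Conclusion

The learnability of the $k$-OSL functions rests on two facts. With exact longest common prefixes, OSLFIA is a breadth-first search of the target transducer. Each prefix it needs is fixed by two short examples, and no further example of the target can change it. Together these prove the theorem of Chandlee, Eyraud and Heinz for partial and total functions alike.
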